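\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Kol}{\operatorname{dist_{K}}}
\newcommand{\Lev}{\operatorname{dist_{L}}}

\title{Roots of randomized derivatives with general weights:\\ optimal rate and threshold of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized derivative of a polynomial $P$ with real roots $\lambda_j$ is a random convex combination of the polynomials $P(z)/(z-\lambda_j)$. For Dirichlet weights with a fixed inverse temperature $\beta$ and uniformly bounded roots, Galligo and Najnudel showed that iterating this operation gives the same hydrodynamic limit as ordinary differentiation.
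We prove a non-asymptotic comparison for arbitrary real roots and arbitrary conditionally unbiased weights. If the weights, rescaled to have mean one, have conditional covariance matrices of bounded norm, then with high probability the two root distributions are within Kolmogorov distance $\mathcal{O}((\log d)/d)$, where $d$ is the number of remaining roots. For each fixed finite $\beta$, this order is attained by suitable initial polynomials.
For independent exchangeable weight vectors and a convergent initial distribution, we identify all subsequential hydrodynamic limits, which solve a kinetic equation. If the initial limiting measure has finite nonzero variance, the limit is that of ordinary differentiation if and only if the largest weight tends to zero on average. For Dirichlet weights and initial degree $n$, the condition is $n\beta_n\to\infty$.
\end{abstract}

\section{Introduction}

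The macroscopic effect of repeated differentiation on real roots is described by free probability. Let $P_n$ be real-rooted of degree $n$, and suppose that the empirical measure of its roots tends to a probability measure $\mu$. For $\tau\in(0,1)$, the empirical measure of the roots of the $\lfloor n\tau\rfloor$-th derivative then converges to a measure $\mu_{[\tau]}$, which is the free convolution power $\mu^{\boxplus 1/(1-\tau)}$ dilated by the factor $1-\tau$. This was derived formally by Steinerberger \cite{Stein}. For uniformly bounded roots, it was proven by Hoskins and Kabluchko \cite{HK} and by Arizmendi, Garza-Vargas and Perales \cite{AGP}. The general case is due to Arizmendi, Fujie, Perales and Ueda \cite[Theorem 7.7]{AFPU}.

Up to a constant factor, the derivative of a polynomial $P$ is the average of the polynomials $P(z)/(z-\lambda_j)$ over its roots $\lambda_j$. We replace this average by one with random weights, and ask how far the roots move and how much randomness is needed to change the limit.

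\subsection{Earlier results for Dirichlet weights}

When the weights follow the Dirichlet law with parameters $\beta/2$, the successive root sets form the $\beta$-corners process. For $\beta=1$ and $\beta=2$, it describes the eigenvalues of the minors of orthogonally and unitarily invariant matrices. The main theorem of Galligo and Najnudel \cite{GN} states that, for fixed $\beta\in(0,\infty]$ and roots in a fixed compact interval, the empirical measure after $\lfloor n\tau\rfloor$ steps converges almost surely to $\mu_{[\tau]}$. It gives no rate.

Cuenca and Xu \cite{CX} later obtained a law of large numbers at fixed $\beta$, in the sense of moments, from Bessel generating functions. Benaych-Georges, Cuenca and Gorin \cite[Theorem 4.13]{BCG} found a different limit for bounded roots when $n\beta$ tends to a positive constant. On the quantitative side, Meckes and Meckes \cite{MM} proved Wasserstein estimates for random compressions, which correspond to $\beta=1,2$. For all fixed $\beta$, Huang, Xu and Xu \cite{HXX} used the dynamical loop equations of Gorin and Huang \cite{GH} to obtain local laws and universality near a regular square-root edge. For $\beta$-ensembles with a one-cut analytic potential, Bourgade, Lopatto and Zeitouni \cite{BLZ} showed that the largest deviation of the counting function in the bulk is of order $\log n$.

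\subsection{General weights}

Theorem \ref{th1} below is an explicit tail bound for the largest difference between the root counting functions of the randomized and the ordinary derivative. The initial roots are arbitrary real numbers. The weights enter only through their first two conditional moments, and their law may depend on the past. When their normalized covariance is bounded, the Kolmogorov distance is $\mathcal{O}((\log d)/d)$ with high probability, where $d$ is the final degree, however large the initial degree is. Proposition \ref{sharp} shows that this order cannot be improved for any fixed finite $\beta$.

Theorem \ref{th2} treats independent exchangeable weight vectors, with no restriction on their fluctuations, and identifies the possible hydrodynamic limits. When $\mu$ has finite nonzero variance, it gives a necessary and sufficient condition on such weights for the conclusion of \cite{GN} to hold (Corollary \ref{iff}). To our knowledge, neither theorem is in the literature, apart from the Dirichlet cases of Theorem \ref{th2} covered by the laws of large numbers above.

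From \cite{GN} we take the idea of replacing ordinary derivatives by randomized ones, one at a time. There, the interpolating polynomials are evaluated on the real axis, far from the roots. The main new ingredient here is Proposition \ref{key}, a deterministic inequality which controls each replacement down to the scale of a few roots. It plays the role of the Ward identity of random matrix theory. We combine it with a stopping time argument of the kind used for Dyson Brownian motion in \cite{HL}, and with an exponential supermartingale as in \cite{Freedman}. The proof of Theorem \ref{th2} uses Kingman's paintbox \cite{Kingman}. It handles unbounded roots by truncation and monotonicity, as is done for ordinary derivatives in \cite{AFPU}.

The results are stated in Section \ref{setting} and proven in Sections \ref{proof1}, \ref{proof2} and \ref{proof3}.

\subsection*{Notation}

Roots are counted with multiplicity, and convergence of measures is weak convergence. For a real-rooted polynomial $Q$, we write $\Nc_Q(x)$ for the number of its roots in $(x,\infty)$, and
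$$\Delta(Q,\widetilde Q):=\sup_{x\in\R}|\Nc_Q(x)-\Nc_{\widetilde Q}(x)|.$$
The Kolmogorov and L\'evy distances are denoted by $\Kol$ and $\Lev$, and the open upper half-plane by $\Hh$. For a probability measure $\nu$ on $\R$ and $z\in\Hh$, we set $G_\nu(z):=\int (z-x)^{-1}d\nu(x)$. This function does not vanish, and
\begin{equation}\label{pick}
|G_\nu'(z)|\le\int\frac{d\nu(x)}{|z-x|^2}=\frac{-\im G_\nu(z)}{\im z}\le\frac{|G_\nu(z)|}{\im z}.
\end{equation}

\section{The setting and the main results}\label{setting}

For each $n\ge2$, let $(\F_{n,k})_{0\le k\le n-1}$ be a filtration, and let $P_{n,0}$ be an $\F_{n,0}$-measurable monic polynomial with $n$ real roots. For $1\le k\le n-1$ and $N=n+1-k$, let $\rho^{(n,k)}$ be an $\F_{n,k}$-measurable vector with $N$ nonnegative coordinates of sum $1$. We define
$$P_{n,k}(z):=\sum_{j=1}^{N}\rho^{(n,k)}_j\,\frac{P_{n,k-1}(z)}{z-\lambda_j^{(n,k-1)}},$$
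where $\lambda_1^{(n,k-1)}\le\dots\le\lambda_N^{(n,k-1)}$ are the roots of $P_{n,k-1}$. The dependence between different values of $n$ is arbitrary.

By Cramer's rule, $\sum_j\rho_j\prod_{i\ne j}(z-\lambda_i)$ is the characteristic polynomial of the compression of $\Diag(\lambda_1,\dots,\lambda_N)$ to the hyperplane orthogonal to the unit vector $(\sqrt{\rho_j})_j$. In particular, $P_{n,k}$ has $n-k$ real roots, which interlace with those of $P_{n,k-1}$. We denote their empirical measure by $\mu_{n,k}$, and that of the roots of the ordinary derivative $P_{n,0}^{(k)}$ by $\mu'_{n,k}$.

We consider two assumptions on the weights, each imposed for all $n$ and $k$.
\begin{itemize}
\item[(H)] Conditionally on $\F_{n,k-1}$, the vector $N\rho^{(n,k)}$ has mean $(1,\dots,1)$, and its covariance matrix has operator norm at most a deterministic number $\sigma_{n,k}^2$.
\item[(E)] The vector $\rho^{(n,k)}$ is independent of $\F_{n,k-1}$, and its law is invariant under permutations of the coordinates.
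\end{itemize}
We also set $\kappa_{n,k}:=\E\sum_j(\rho_j^{(n,k)})^2$. The following result provides examples.

\begin{proposition}\label{examples}
Assumption (E) implies (H), with
$$\sigma_{n,k}^2=\frac{N(N\kappa_{n,k}-1)}{N-1}\le N\kappa_{n,k}.$$
For Dirichlet weights with parameters $\beta/2$, one has $\kappa_{n,k}=(\beta+2)/(N\beta+2)$ and $\sigma_{n,k}^2\le2/\beta$. For weights proportional to i.i.d.\ positive variables $w_1,\dots,w_N$ of mean $1$, one has $\sigma_{n,k}^2\le8\,\E w_1^2$.
\end{proposition}

\begin{proof}
The vector $N\rho^{(n,k)}$ is exchangeable and has sum $N$. Its covariance matrix is therefore a multiple of the orthogonal projection on $(1,\dots,1)^\perp$, and it has trace $N^2\kappa_{n,k}-N$. This gives the formula, and the inequality follows from $\kappa_{n,k}\le1$. In the Dirichlet case, each coordinate has the Beta law with parameters $\beta/2$ and $(N-1)\beta/2$, which gives $\kappa_{n,k}$ and $\sigma_{n,k}^2=2N/(N\beta+2)$. In the last case, Chebyshev's inequality yields
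$$\kappa_{n,k}\le \frac{4\,\E w_1^2}{N}+\Pb\Big(\sum_jw_j<\frac N2\Big)\le\frac{8\,\E w_1^2}{N}.\qedhere$$
\end{proof}

Our main result is the following bound.

\begin{theorem}\label{th1}
Assume (H). Let $1\le m\le n-1$, $d=n-m$, and
$$V:=\sum_{r=1}^m\min\left(1,\ \sigma_{n,m+1-r}^2\,\frac{\min(r,d)}{r^2}\right).$$
Then, for every $L>0$,
$$\Pb\left(\Delta\big(P_{n,m},P_{n,0}^{(m)}\big)>9L+24\right)\le12\,d\left(\frac{22\,V}{L}\right)^L.$$
\end{theorem}

\begin{corollary}\label{rate}
Assume (H).
\begin{itemize}
\item[(i)] Let $1\le m\le n-1$ and $d=n-m$. Suppose that $\sigma_{n,k}^2\le s$ for all $k\le m$, where $0<s\le d$. Then, for all $t\ge0$, with probability at least $1-e^{-t}$,
$$\Kol(\mu_{n,m},\mu'_{n,m})\le C\,\frac{s\,(2+\log(d/s))+\log(2d)+t}{d},$$
where $C$ is a universal constant.
\item[(ii)] Let $\tau\in(0,1)$ and $m=\lfloor n\tau\rfloor$. If $\sum_{k\le m}\sigma_{n,k}^2=o(n^2)$, then $\Kol(\mu_{n,m},\mu'_{n,m})\to0$ almost surely. If in addition $\mu_{n,0}$ converges almost surely to a probability measure $\mu$ on $\R$, then $\mu_{n,m}\to\mu_{[\tau]}$ almost surely.
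\end{itemize}
\end{corollary}

Part (ii) contains the theorem of \cite{GN}, without its boundedness assumption. In the setting of that theorem, part (i) with $t=2\log n$ gives the almost sure rate $\mathcal{O}((\log n)/n)$. Part (i) also applies when $m/n\to1$: for Dirichlet weights, the distance tends to zero in probability as soon as $d\to\infty$ and $\beta d\to\infty$.

The logarithm cannot be removed. By the Gaussian $\beta$-ensemble of size $n$, we mean the law with density proportional to $\prod_{i<j}|x_i-x_j|^\beta\exp(-\frac\beta4\sum_ix_i^2)$.

\begin{proposition}\label{sharp}
Fix $\beta\in(0,\infty)$ and $\tau\in(0,1)$, and let $m=\lfloor n\tau\rfloor$. Assume (E), with Dirichlet weights of parameters $\beta/2$, and let the roots of $P_{n,0}$ follow the Gaussian $\beta$-ensemble. Then, for every $c<\pi^{-1}\sqrt{2/\beta}$,
$$\Pb\left(\Delta\big(P_{n,m},P_{n,0}^{(m)}\big)\ge c\log n\right)\underset{n\to\infty}{\longrightarrow}1.$$
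\end{proposition}

We now allow some weights to remain of order one. The set
$$\nabla:=\Big\{p=(p_i)_{i\ge1}:\ p_1\ge p_2\ge\dots\ge0,\ \sum_ip_i\le1\Big\}$$
is compact for the product topology. Let $\Pi_{n,k}$ be the law on $\nabla$ of the nonincreasing rearrangement of $\rho^{(n,k)}$, completed by zeros. We consider the condition
\begin{equation}\label{Pi}
\frac1n\sum_{k=1}^{n-1}\delta_{k/n}\otimes\Pi_{n,k}\underset{n\to\infty}{\longrightarrow}dt\,\Pi_t(dp)\quad\text{on }[0,1]\times\nabla,
\end{equation}
where $(\Pi_t)$ is a measurable family of probability measures. By compactness and disintegration, every subsequence has a further subsequence along which \eqref{Pi} holds for some $(\Pi_t)$. For $p\in\nabla$ and a probability measure $\nu$, we define the random probability measure
$$R_{p,\nu}:=\Big(1-\sum_ip_i\Big)\nu+\sum_ip_i\,\delta_{X_i},$$
where the $X_i$ are i.i.d.\ with law $\nu$. For $z\in\Hh$, we set
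$$\Psi_z(\nu):=\frac{G_\nu'(z)}{G_\nu(z)},\qquad\Phi_z(p,\nu):=\E\,\Psi_z(R_{p,\nu}).$$

\begin{theorem}\label{th2}
Assume (E) and \eqref{Pi}, and suppose that $\mu_{n,0}$ converges almost surely to a deterministic probability measure $\mu$ on $\R$. There is a continuous path of probability measures $(\mu_t)_{0\le t<1}$, depending only on $\mu$ and $(\Pi_t)$, such that almost surely $\mu_{n,\lfloor nt\rfloor}\to\mu_t$ for all $t\in[0,1)$. It satisfies
\begin{equation}\label{kinetic}
(1-t)\,G_{\mu_t}(z)=G_\mu(z)+\int_0^t\!\int_\nabla\Phi_z(p,\mu_s)\,\Pi_s(dp)\,ds,\qquad z\in\Hh.
\end{equation}
If $\mu$ has compact support, it is the only continuous solution whose supports stay in a fixed compact set. In general, it is the limit of these solutions for the truncations of $\mu$. If $\mu$ has finite variance, then, with $\kappa(s):=\int\sum_ip_i^2\,\Pi_s(dp)$,
\begin{equation}\label{variance}
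\Var(\mu_t)=(1-t)\Var(\mu)\exp\left(\int_0^t\frac{\kappa(s)}{1-s}\,ds\right).
\end{equation}
The same statements hold when $n$ is restricted to a subsequence.
\end{theorem}

Ordinary differentiation corresponds to $\Pi_t=\delta_0$, and \eqref{kinetic} then reads $\partial_t((1-t)G)=\partial_zG/G$.

\begin{corollary}\label{iff}
Assume (E), and suppose that $\mu_{n,0}$ converges almost surely to a deterministic measure $\mu$ with $0<\Var(\mu)<\infty$. For $\tau\in(0,1)$, the measure $\mu_{n,\lfloor n\tau\rfloor}$ converges to $\mu_{[\tau]}$, almost surely or in probability, if and only if
\begin{equation}\label{threshold}
\frac1n\sum_{k\le n\tau}\E\max_j\rho_j^{(n,k)}\underset{n\to\infty}{\longrightarrow}0.
\end{equation}
For Dirichlet weights with parameters $\beta_n/2$, this condition is equivalent to $n\beta_n\to\infty$.
\end{corollary}

Condition \eqref{threshold} is sufficient for every $\mu$, but its necessity requires some assumption on $\mu$. Indeed, a Dirac mass or a Cauchy law satisfies $\mu_{[\tau]}=\mu$, and deleting a uniformly chosen root at each step also preserves $\mu$.

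\section{Proof of Theorem \ref{th1}}\label{proof1}

For a polynomial $Q$ with real roots $q_i$, and for $z\in\Hh$, we define
$$h_Q(z):=\frac1\pi\sum_i\Arg(z-q_i),\qquad K_Q(z):=\sum_i\frac{(\im z)^2}{|z-q_i|^2}=-\im z\cdot\im\frac{Q'(z)}{Q(z)},$$
where $\Arg$ is the principal argument. The function $h_Q$ is the harmonic extension of $\Nc_Q$, while $K_Q(z)$ is a smoothed count of the roots near $z$.

Let $B$ and $Q$ be real polynomials with positive leading coefficients, such that $Q$ is real-rooted and $\deg B=\deg Q-1$. We write $B\prec Q$ if $B$ is real-rooted and its roots weakly interlace with those of $Q$. By partial fractions, this holds if and only if $B/Q$ is a positive multiple of $G_\nu$ for a probability measure $\nu$ on the roots of $Q$, and also if and only if $Q/B$ maps $\Hh$ into $\Hh$. We use three classical consequences.
\begin{itemize}
\item[(a)] The set $\{B:B\prec Q\}$ is a convex cone containing $Q'$ and the polynomials $Q(z)/(z-q_i)$.
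\item[(b)] If $B\prec Q$ and $\deg B\ge1$, then $B'\prec Q'$. Indeed, $Q-wB$ has no zero in $\Hh$ when $\im w\le0$, and by the Gauss--Lucas theorem neither has $Q'-wB'$.
\item[(c)] If $B\prec Q$ and $z\in\Hh$, then
$$0<h_Q(z)-h_B(z)<1,\qquad\left|\frac{Q'(z)}{Q(z)}-\frac{B'(z)}{B(z)}\right|\le\frac1{\im z}.$$
The first bound holds because $q\mapsto\Arg(z-q)$ increases from $0$ to $\pi$. The second is \eqref{pick}.
\end{itemize}

The next proposition is the central estimate.

\begin{proposition}\label{key}
Let $P$ be monic with real roots $\lambda_1,\dots,\lambda_N$, let $1\le r\le N-1$, and let $d=N-r$. Denote by $B_j$ the derivative of order $r-1$ of $P(z)/(z-\lambda_j)$. If $z\in\Hh$ satisfies $K_{P^{(r)}}(z)\ge4$, then the numbers $b_j:=B_j(z)/P^{(r)}(z)$ satisfy
$$\sum_{j=1}^Nb_j=1,\qquad\sum_{j=1}^N|b_j|^2\le\frac2r,\qquad\sum_{j=1}^N\Big|b_j-\frac1r\Big|^2\le\frac{4d}{r^2}.$$
\end{proposition}

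\begin{proof}
Let $Q=P^{(r-1)}$, $\eta=\im z$ and $K=K_{Q'}(z)$, so that $d\ge K\ge4$. We have $\sum_jB_j=Q'$, which is the first claim. Leibniz's rule for the product of $z-\lambda_j$ and $P/(z-\lambda_j)$ gives
\begin{equation}\label{leibniz}
Q'=rB_j+(z-\lambda_j)B_j',\qquad\sum_j(z-\lambda_j)B_j=NQ-(r-1)Q=(d+1)Q.
\end{equation}
Here the first identity is the rule at order $r$, and the second is the rule at order $r-1$, summed over $j$.

At the point $z$, put $S=Q'/Q$, $S_j=B_j'/B_j$ and $S_*=Q''/Q'$. By (a) and (b), we have $B_j\prec Q$ and $Q'\prec Q$. Hence (c) gives $|S-S_j|\le1/\eta$ and $|S-S_*|\le1/\eta$. Since $-\im S_*=K/\eta$, we get $|S|\ge-\im S\ge3/\eta$, and then
\begin{equation}\label{close}
-\im S_j\ge\frac{K-2}{\eta},\qquad-\im S_j\ge\frac23(-\im S),\qquad|S_j|\le\frac43|S|.
\end{equation}

By \eqref{leibniz}, $1/b_j=r+(z-\lambda_j)S_j$. Therefore
$$-\im(b_jS_j)=|b_jS_j|^2\,\im\Big(\frac r{S_j}+z-\lambda_j\Big)\ge r\,|b_j|^2(-\im S_j).$$
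As $\sum_jb_jS_j=S_*$, summing over $j$ yields $K\ge r(K-2)\sum_j|b_j|^2$. This proves the second claim.

Now let $c_j=(z-\lambda_j)b_j$, so that $1/c_j=S_j+r/(z-\lambda_j)$. Then
$$\im c_j=-|c_j|^2\,\im(1/c_j)\ge|c_j|^2(-\im S_j)\ge\frac23|c_j|^2(-\im S).$$
By \eqref{leibniz}, $\sum_jc_j=(d+1)/S$, whose imaginary part is $(d+1)(-\im S)/|S|^2$. Hence $\sum_j|c_j|^2\le\frac32(d+1)/|S|^2$. Finally, $1-rb_j=c_jS_j$, so \eqref{close} gives
$$\sum_j|1-rb_j|^2\le\frac{16}9\cdot\frac32\,(d+1)=\frac83(d+1)\le4d.\qedhere$$
\end{proof}

From here on, $n$ and $m$ are fixed, and we drop the index $n$. For $0\le k\le m$, let $M_k$ be the monic multiple of $P_k^{(m-k)}$. These are the interpolating polynomials of \cite{GN}. They all have degree $d$, the polynomial $M_0$ is proportional to $P_0^{(m)}$, and $M_m=P_m$. Let $v_k$ be the term of index $r=m+1-k$ in the sum defining $V$.

\begin{lemma}\label{step}
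Let $1\le k\le m$, $z\in\Hh$, $\theta>0$, and $D=h_{M_k}(z)-h_{M_{k-1}}(z)$. On the event $\{K_{M_{k-1}}(z)\ge4\}$,
$$\E\big[e^{\pm\theta D}\,\big|\,\F_{k-1}\big]\le\exp\big(8v_k(e^\theta-1)\big).$$
\end{lemma}

\begin{proof}
We apply Proposition \ref{key} with $P=P_{k-1}$, $N=n+1-k$ and $r=m+1-k$. We write $\rho$ for $\rho^{(n,k)}$, and all expectations in this proof are conditional on $\F_{k-1}$. We have
$$M_{k-1}=\frac{d!}{N!}\,P^{(r)},\qquad M_k=\frac{d!}{(N-1)!}\sum_j\rho_jB_j,$$
so that
$$\frac{M_k(z)}{M_{k-1}(z)}=1+\xi,\qquad\xi:=\sum_j(N\rho_j-1)\,b_j=\sum_j(N\rho_j-1)\Big(b_j-\frac1r\Big).$$
By (H) and Proposition \ref{key}, $\E\xi=0$ and $\E|\xi|^2\le4\sigma_k^2\min(r,d)/r^2$.

By (a) and (b), $M_k\prec P^{(r-1)}$ and $M_{k-1}\prec P^{(r-1)}$. Thus (c) gives $|D|<1$, whatever the weights are. Since $\pi D$ is an argument of $1+\xi$, it equals $\Arg(1+\xi)$. We now use
$$|\Arg(1+\xi)|\le\pi|\xi|,\qquad|\Arg(1+\xi)-\im\xi|\le2\pi|\xi|^2.$$
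The first inequality is trivial for $|\xi|\ge1$, and follows from $|\Arg(1+\xi)|\le\arcsin|\xi|$ otherwise. The second follows from the series of $\log(1+\xi)$ when $|\xi|\le1/2$. When $|\xi|>1/2$, it holds because the two terms have the same sign and modulus at most $\pi|\xi|$. We deduce
$$\E D^2\le\min(1,\E|\xi|^2)\le4v_k,\qquad|\E D|\le\min(1,2\,\E|\xi|^2)\le8v_k.$$
As $|D|\le1$, we have $e^{\pm\theta D}\le1\pm\theta D+(e^\theta-1-\theta)D^2$. The expectation of the right-hand side is at most $1+8v_k(e^\theta-1)$.
\end{proof}

The values of $h_Q$ at three points control both the counting function and the hypothesis of Lemma \ref{step}.

\begin{lemma}\label{three}
Let $x\in\R$, $\eta>0$, $z_\pm=x\pm\eta+i\eta$ and $z_0=x+2i\eta$. For a real-rooted polynomial $Q$ of degree $d$, set $W_Q:=h_Q(z_-)-h_Q(z_+)$. Then
$$\big|\Nc_Q(x)-h_Q(z_+)-h_Q(z_-)+h_Q(z_0)\big|\le W_Q\le3\min_{z\in\{z_-,z_+,z_0\}}K_Q(z).$$
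Moreover, $W_Q$ is continuous in $\eta$ and tends to $d/2$ as $\eta\to\infty$. If $Q(x)\ne0$, it tends to $0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
All the quantities are sums over the roots. Let $q$ be a root and $u=(x-q)/\eta$. We have
$$(u-1+i)(u+1-i)=u^2+2i,\qquad(u+1+i)(u-1+i)(u-2i)=u^3+2u+4i.$$
Hence $q$ contributes $w:=\Arg(u^2+2i)$ to $\pi W_Q$, and $\phi:=\Arg(u^3+2u+4i)$ to $\pi(h_Q(z_+)+h_Q(z_-)-h_Q(z_0))$. No multiple of $2\pi$ appears, since all the angles are continuous in $u$ and tend to $0$ as $u\to+\infty$. The formula for $w$ gives the assertions on the dependence in $\eta$.

Since $|u|^3+2|u|\ge2u^2$, we get
$$|\pi\mathbf{1}_{u<0}-\phi|=\Arg(|u|^3+2|u|+4i)\le\Arg(2u^2+4i)=w,$$
which proves the first inequality. Since $0<w\le\pi/2$,
$$\frac w\pi\le\frac{\sin w}2=\frac1{\sqrt{u^4+4}}\le\frac{\sqrt2}{u^2+2}.$$
The contributions of $q$ to $K_Q(z_\pm)$ and $K_Q(z_0)$ are $1/((u\pm1)^2+1)$ and $4/(u^2+4)$. They are at least $1/(2u^2+4)$, and the second inequality follows from $2\sqrt2\le3$.
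\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
If $V=0$, the weights are uniform and $M_m=M_0$. The bound is also trivial if $L\le8V$ or $d\le4L+24$. We exclude these cases. We work conditionally on $\F_0$, so that $M_0$ can be treated as deterministic.

Let $x\in\R$ with $M_0(x)\ne0$. By Lemma \ref{three}, we can choose $\eta>0$ such that
$$W_{M_0}=2L+12.$$
Let $T$ be the first $k\le m$ such that $|h_{M_k}(z)-h_{M_0}(z)|\ge L$ for some $z\in\{z_-,z_+,z_0\}$, with $T=\infty$ if there is none. On the $\F_{k-1}$-measurable event $\{T\ge k\}$, we have $W_{M_{k-1}}\ge12$, and hence $K_{M_{k-1}}\ge4$ at the three points. By Lemma \ref{step}, for each of these points $z$, each sign and each $\theta>0$,
$$\exp\Big(\pm\theta\big(h_{M_{\min(k,T)}}(z)-h_{M_0}(z)\big)-8(e^\theta-1)\sum_{i\le k}v_i\Big),\qquad0\le k\le m,$$
is a supermartingale starting at $1$. Markov's inequality at time $m$, with $e^\theta=L/(8V)$, gives
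$$\Pb(T\le m)\le6\exp\big(8V(e^\theta-1)-\theta L\big)\le6\Big(\frac{8eV}L\Big)^L\le6\Big(\frac{22V}L\Big)^L.$$
If $T=\infty$, then $W_{M_m}\le4L+12$, and Lemma \ref{three} gives
$$|\Nc_{M_m}(x)-\Nc_{M_0}(x)|\le3L+W_{M_0}+W_{M_m}\le9L+24.$$

It remains to take the supremum in $x$. The function $\Nc_{M_m}-\Nc_{M_0}$ is a right-continuous step function. It vanishes near $\pm\infty$, and it is monotone on every interval free of roots of $M_0$. Hence, for each outcome and all small enough $\varepsilon>0$, its modulus attains its maximum at one of the points $q\pm\varepsilon$, where $q$ is a root of $M_0$. There are at most $2d$ such points, and for small $\varepsilon$ none is a root of $M_0$. A union bound, followed by Fatou's lemma as $\varepsilon\to0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
Take $L=60V+\log(12d)+t$. Since $22/60<1/e$, Theorem \ref{th1} shows that, with probability at least $1-e^{-t}$,
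\begin{equation}\label{explicit}
d\cdot\Kol(\mu_{n,m},\mu'_{n,m})\le540\,V+9\log(12d)+9t+24.
\end{equation}
In case (i), we conclude from
$$V\le\int_0^d\min(1,s/r)\,dr+\int_d^\infty\frac{sd}{r^2}\,dr=s\,(2+\log(d/s)).$$
In case (ii), let $\Sigma=\sum_{k\le m}\sigma_{n,k}^2$. Separating the indices $r\le\sqrt\Sigma$ from the others gives $V\le2\sqrt\Sigma=o(n)$. We apply \eqref{explicit} with $t=2\log n$, and then the Borel--Cantelli lemma. The last assertion follows because $\mu_{n,0}\to\mu$ implies $\mu'_{n,m}\to\mu_{[\tau]}$, by \cite[Theorem 7.7]{AFPU}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{proof2}

Nothing in this section changes if $n$ is restricted to a subsequence. Let $\mathcal M_A$ be the compact space of probability measures on $[-A,A]$. We begin with the effect of one step.

\begin{lemma}\label{sampling}
Let $\Psi:\mathcal M_A\to\mathbb C$ be continuous. Then $\Phi(p,\nu):=\E\Psi(R_{p,\nu})$ is continuous on $\nabla\times\mathcal M_A$. Moreover, there is a sequence $\varepsilon_N\to0$, depending only on $A$ and $\Psi$, with the following property. For all $\lambda_1,\dots,\lambda_N\in[-A,A]$ with empirical measure $\nu$, and every exchangeable random probability vector $(\rho_1,\dots,\rho_N)$ with nonincreasing rearrangement $\rho^\downarrow$,
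$$\Big|\E\,\Psi\Big(\sum_j\rho_j\delta_{\lambda_j}\Big)-\E\,\Phi(\rho^\downarrow,\nu)\Big|\le\varepsilon_N.$$
\end{lemma}

\begin{proof}
Both assertions are stable under linear combinations and uniform limits of $\Psi$. By the Stone--Weierstrass theorem, we may assume that $\Psi(\nu)=\prod_{a=1}^\ell\int f_a\,d\nu$, with continuous functions $f_a$.

Given $p$, let $I_1,\dots,I_\ell$ be independent, equal to $i\ge1$ with probability $p_i$, and to $0$ with the remaining probability. Partition $\{1,\dots,\ell\}$ by putting distinct $a,a'$ in the same block when $I_a=I_{a'}\ne0$. Let $w_\omega(p)$ be the probability of obtaining the partition $\omega$. Expanding the product gives
\begin{equation}\label{paintbox}
\Phi(p,\nu)=\sum_\omega w_\omega(p)\prod_{J\in\omega}\int\prod_{a\in J}f_a\,d\nu.
\end{equation}
The probability of obtaining $\omega$ or a coarser partition is $\prod_{J\in\omega,|J|\ge2}\sum_ip_i^{|J|}$. This is continuous on $\nabla$, because $p_i\le1/i$. By M\"obius inversion, each $w_\omega$ is continuous, and hence so is $\Phi$.

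Conditionally on $\rho^\downarrow=p$, the measure $\sum_j\rho_j\delta_{\lambda_j}$ has the law of $\sum_{i\le N}p_i\delta_{X_i}$, where the $X_i$ are drawn from $\lambda_1,\dots,\lambda_N$ without replacement. The same expansion applies, and each term involves at most $\ell$ draws. For these, sampling with and without replacement differ by at most $\ell^2/N$ in total variation.
\end{proof}

\subsection{Bounded roots}

Suppose that the roots of all the $P_{n,0}$, and thus of all the $P_{n,k}$, lie in $[-A,A]$. The ratio $P_{n,k}/P_{n,k-1}$ equals $G_{R_{n,k}}$, where $R_{n,k}=\sum_j\rho_j^{(n,k)}\delta_{\lambda_j^{(n,k-1)}}$. Taking logarithmic derivatives and summing, we obtain
$$\Big(1-\frac mn\Big)G_{\mu_{n,m}}(z)=G_{\mu_{n,0}}(z)+\frac1n\sum_{k=1}^m\Psi_z(R_{n,k}).$$
By \eqref{pick}, $|\Psi_z|\le1/\im z$. Azuma's inequality and the Borel--Cantelli lemma allow us to replace each term of the sum by its conditional expectation given $\F_{n,k-1}$. The total error tends to zero almost surely, uniformly in $m$. By Lemma \ref{sampling}, almost surely, for all $t<1$ and all $z\in\Hh$ with rational coordinates,
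\begin{equation}\label{approx}
(1-t)\,G_{\mu_{n,\lfloor nt\rfloor}}(z)=G_\mu(z)+\frac1n\sum_{k\le nt}\int\Phi_z(p,\mu_{n,k-1})\,\Pi_{n,k}(dp)+o(1).
\end{equation}

Fix an outcome for which this holds. Interlacing gives $\Kol(\mu_{n,k},\mu_{n,k-1})\le1/(n-k)$. By the Arzel\`a--Ascoli theorem, every subsequence of the paths $t\mapsto\mu_{n,\lfloor nt\rfloor}$ has a further subsequence converging locally uniformly on $[0,1)$ to a continuous path $(\nu_t)$ in $\mathcal M_A$. Since $\Phi_z$ is uniformly continuous, we may replace $\mu_{n,k-1}$ by $\nu_{k/n}$ in \eqref{approx}. The limiting measure in \eqref{Pi} does not charge $\{t\}\times\nabla$, so $(\nu_t)$ satisfies \eqref{kinetic} for rational $z$, and then for all $z\in\Hh$.

We now show that \eqref{kinetic} has at most one continuous solution in $\mathcal M_A$. Let $a_1,a_2,\dots$ be the moments of $\nu\in\mathcal M_A$. For $|z|\ge3A$, we have the expansion
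\begin{equation}\label{expansion}
\Psi_z(\nu)=-\frac1z+\frac d{dz}\log\Big(1+\sum_{b\ge1}\frac{a_b}{z^b}\Big)=-\frac1z-\frac{a_1}{z^2}-\frac{2a_2-a_1^2}{z^3}-\cdots,
\end{equation}
which converges uniformly in $\nu$. The coefficient of $z^{-b-1}$ is a linear combination of products $a_{b_1}\cdots a_{b_\ell}$ with $b_1+\dots+b_\ell=b$. By \eqref{paintbox}, the same coefficient of $\Phi_z(p,\nu)$ is a polynomial in $a_1,\dots,a_b$, with coefficients bounded in $p$. The first $b$ moments of a solution therefore satisfy a closed system of integral equations, whose integrand is Lipschitz on bounded sets. Gronwall's lemma shows that they are determined by $\mu$ and $(\Pi_t)$, and the moments determine an element of $\mathcal M_A$. Thus there is exactly one solution $(\mu_t)$, and the whole sequence converges to it almost surely.

The coefficient of $z^{-2}$ in \eqref{kinetic} shows that the mean of $\mu_t$ is constant. Moreover,
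$$\E\Big(\int x\,dR_{p,\nu}(x)\Big)^2=a_1^2+\Var(\nu)\sum_ip_i^2.$$
By \eqref{expansion}, the coefficient of $z^{-3}$ then gives
$$(1-t)\Var(\mu_t)=\Var(\mu)-\int_0^t(2-\kappa(s))\Var(\mu_s)\,ds,$$
whose solution is \eqref{variance}.

\subsection{Arbitrary roots}

We need a comparison principle. Let $P$ and $\widetilde P$ be monic of degree $N$, with nondecreasing roots $(\lambda_j)$ and $(\widetilde\lambda_j)$. Suppose that $\Nc_P\le\Nc_{\widetilde P}+\ell$ on $\R$ for an integer $\ell\ge0$, which means that $\lambda_j\le\widetilde\lambda_{j+\ell}$ for $j\le N-\ell$. Perform one step on both polynomials, giving the same weight $\rho_j$ to $\lambda_j$ and to $\widetilde\lambda_{j+\ell}$, with indices taken modulo $N$. The matrix $\Diag(\lambda_j)-\Diag(\widetilde\lambda_{j+\ell})$ has at most $\ell$ positive eigenvalues, and so has its compression to $(\sqrt{\rho_j})_j^\perp$. By the min-max principle, the two new polynomials satisfy the same inequality, with the same $\ell$.

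Let $A$ run through a sequence tending to infinity, with $\mu(\{-A,A\})=0$. Set $\chi_A(x)=\max(-A,\min(A,x))$ and $\epsilon_A=\mu(\R\setminus[-A,A])$. Let $(\mu_t^A)$ be the solution constructed above, started from the image of $\mu$ under $\chi_A$. Let $\ell_n$ be the number of roots of $P_{n,0}$ outside $[-A,A]$, so that $\ell_n/n\to\epsilon_A$ almost surely.

Apply $\chi_A$ to the roots of $P_{n,0}$. From the resulting polynomial, run two chains $P_{n,k}^+$ and $P_{n,k}^-$, using the weights $\rho^{(n,k)}$ cyclically shifted by $\ell_n$ and $-\ell_n$. As $\ell_n$ is $\F_{n,0}$-measurable, both chains satisfy (E), with the same laws $\Pi_{n,k}$. By the comparison principle,
$$\Nc_{P_{n,k}^-}-\ell_n\le\Nc_{P_{n,k}}\le\Nc_{P_{n,k}^+}+\ell_n$$
for all $k$. The bounded case applies to both chains. Hence, almost surely, for all $A$ in our sequence and all $t<1$,
$$\limsup_{n\to\infty}\,\Lev(\mu_{n,\lfloor nt\rfloor},\mu_t^A)\le\frac{\epsilon_A}{1-t}.$$
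In particular, $\Lev(\mu_t^A,\mu_t^{A'})\le(\epsilon_A+\epsilon_{A'})/(1-t)$. The L\'evy metric is complete, so $(\mu_t^A)$ converges locally uniformly to a continuous path $(\mu_t)$, and $\mu_{n,\lfloor nt\rfloor}\to\mu_t$. If $\mu$ has compact support, then $\mu_t=\mu_t^A$ for all large $A$, which gives the uniqueness statement.

For fixed $p$, Skorokhod's representation theorem shows that $\Phi_z(p,\cdot)$ is continuous on the space of all probability measures on $\R$. It is bounded by $1/\im z$, so \eqref{kinetic} passes to the limit $A\to\infty$.

Finally, suppose that $\mu$ has finite variance. Run the chains truncated at $A$ and at $A'$ with identical weights. A compression does not increase the Hilbert--Schmidt norm. By the Hoffman--Wielandt inequality, the sum of the squared differences between the ordered roots of the two chains is therefore nonincreasing in $k$. Letting $n\to\infty$, we get, for the quadratic Wasserstein distance $\mathcal W_2$,
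$$(1-t)\,\mathcal W_2(\mu_t^A,\mu_t^{A'})^2\le\int(\chi_A-\chi_{A'})^2\,d\mu.$$
Hence $\mu_t^A\to\mu_t$ for $\mathcal W_2$, and \eqref{variance} passes to the limit. This proves Theorem \ref{th2}. \qed

\begin{proof}[Proof of Corollary \ref{iff}]
Every probability vector satisfies $(\max_j\rho_j)^2\le\sum_j\rho_j^2\le\max_j\rho_j$. By the Cauchy--Schwarz inequality, \eqref{threshold} is thus equivalent to $n^{-1}\sum_{k\le n\tau}\kappa_{n,k}\to0$. If this holds, almost sure convergence follows from Proposition \ref{examples} and Corollary \ref{rate}(ii).

Otherwise, choose a subsequence along which this average has a positive limit and \eqref{Pi} holds. Since $p\mapsto\sum_ip_i^2$ is continuous on $\nabla$, we have $\int_0^\tau\kappa(s)\,ds>0$. By \eqref{variance}, the almost sure limit $\mu_\tau$ along the subsequence has variance strictly larger than $(1-\tau)\Var(\mu)$. The same formula for uniform weights gives $\Var(\mu_{[\tau]})=(1-\tau)\Var(\mu)$. Hence $\mu_\tau\ne\mu_{[\tau]}$, and convergence in probability to $\mu_{[\tau]}$ fails.

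For Dirichlet weights and $k\le n\tau$, we have $\kappa_{n,k}=(\beta_n+2)/(N\beta_n+2)$ with $(1-\tau)n\le N\le n$. The average of these numbers tends to zero exactly when $n\beta_n\to\infty$.
\end{proof}

\section{Proof of Proposition \ref{sharp}}\label{proof3}

We use the model of Dumitriu and Edelman \cite{DE}. Take a symmetric tridiagonal matrix with independent entries, centered Gaussian of variance $2$ on the diagonal and $\chi_{(N-1)\beta},\dots,\chi_\beta$ next to it, and divide it by $\sqrt\beta$. Its eigenvalues follow the Gaussian $\beta$-ensemble of size $N$. The squared first coordinates of its unit eigenvectors are independent of the eigenvalues, and Dirichlet with parameters $\beta/2$. Removing the first row and column gives the model of size $N-1$. By the compression formula of Section \ref{setting}, one Dirichlet step therefore maps the ensemble of size $N$ to that of size $N-1$.

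In particular, the roots of $P_{n,m}$ follow the ensemble of size $d=n-m$. Let $F_d(x)=d\,\mu_{\rm sc}((x/\sqrt d,\infty))$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. Theorem 1.9 of \cite{BLZ}, for the quadratic potential, states that
\begin{equation}\label{blz}
\frac1{\log d}\,\sup_{|x|<\sqrt d}\big(\Nc_{P_{n,m}}(x)-F_d(x)\big)\longrightarrow\frac1\pi\sqrt{\frac2\beta}\quad\text{in probability.}
\end{equation}

Let $H_d=e^{-\partial^2/2}z^d$ be the monic Hermite polynomial. The function $H_d(x)e^{-x^2/4}$ solves $y''+gy=0$, with $g=d+\frac12-\frac{x^2}4$. Its Pr\"ufer angle satisfies $\vartheta'=\sqrt g+\frac{g'}{4g}\sin2\vartheta$. For $0\le x\le\sqrt d$, the number of its zeros in $[0,x]$ is thus $\pi^{-1}\int_0^x\sqrt g+\mathcal O(1)$. By the symmetry of the zeros, $\Nc_{H_d}=F_d+\mathcal O(1)$ uniformly on $[-\sqrt d,\sqrt d]$. In view of \eqref{blz}, it is enough to prove that
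\begin{equation}\label{hermite}
\Delta\big(P_{n,0}^{(m)},H_d\big)/\log d\longrightarrow0\quad\text{in probability.}
\end{equation}

Fix $n$ with $m\ge1$, and let $n'>n$. Start from a polynomial $\widetilde P$ whose roots $x_1,\dots,x_{n'}$ follow the ensemble of size $n'$. Perform $n'-n$ Dirichlet steps, and then $m$ steps with uniform weights. The final polynomial has the law of the monic multiple of $P_{n,0}^{(m)}$. Theorem \ref{th1} compares it with $\widetilde P^{(n'-d)}$. Since the last $m$ steps are deterministic,
$$V\le\frac2\beta\sum_{r>m}\frac d{r^2}\le\frac{2d}{\beta m}.$$

Let $n'\to\infty$. The tridiagonal matrix has trace and norm $\mathcal O(\sqrt{n'})$ in probability, and the trace of its square is asymptotic to $(n')^2$. Hence $\sum_i(x_i/n')^k$ tends in probability to $1$ for $k=2$, and to $0$ for all other $k\ge1$. By Newton's identities, the elementary symmetric functions $e_k$ of the numbers $x_i/n'$ tend to the Taylor coefficients of $e^{-t^2/2}$. The monic multiple of $\widetilde P^{(n'-d)}$ is
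$$\sum_{k=0}^d(-1)^k\binom dk\binom{n'}k^{-1}(n')^k\,e_k\,z^{d-k},$$
so it converges in probability to $H_d$. As $H_d$ has simple roots, $\Delta(\widetilde P^{(n'-d)},H_d)\le1$ with probability tending to one. We obtain, for all $L>0$,
$$\Pb\left(\Delta\big(P_{n,0}^{(m)},H_d\big)>9L+25\right)\le12\,d\left(\frac{44\,d}{\beta mL}\right)^L.$$
The ratio $d/m$ stays bounded as $n\to\infty$. For $L=\varepsilon\log d$, the right-hand side thus tends to zero for every $\varepsilon>0$. This proves \eqref{hermite} and the proposition. \qed

\end{document}
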